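# Hubs and Avalanches: A Sharp Threshold for Rewiring with Augmented Forman-Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rewiring algorithm AFR-3 of Fesser and Weber closes a random triangle at every edge whose augmented Forman-Ricci curvature lies below a threshold $-K$. The most negatively curved edges lie at vertices of high degree, so we ask how large a hub the algorithm can repair when this step is repeated. For a hub of degree $D$ attached to a sparse expander, we prove a sharp transition at $D=3K$. Below this value, the algorithm stays among the neighbors of the hub and adds an asymptotically optimal number of edges. Above it, the hub sets off an *avalanche*, and the algorithm adds $\Omega(n^2)$ edges to the $n$-vertex graph. The threshold is exactly $3$ for every fixed, sufficiently large expansion factor, provided the neighbors of the hub are spread out. We also show that sparse repairs exist up to $D=4K$ and, as the expansion grows, no further. Between $3K$ and $4K$ the avalanche is therefore caused by the algorithm's own random edges. In contrast, the quadrangle-based variant AFR-4 remains local for hubs of degree up to about $2K^2$.

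## 1 Introduction

Graph Neural Networks pass messages along edges, and their performance suffers when many messages have to cross few edges (*over-squashing*; Alon and Yahav, 2021). Curvature-based *rewiring* locates such edges by their negative discrete curvature and inserts new edges nearby (Topping et al., 2022; Nguyen et al., 2023). Its appeal is that a local defect receives a local correction, so that the graph stays sparse.

Fesser and Weber (2023) made this approach scalable by using the augmented Forman-Ricci curvatures $\mathcal{AF}_3$ and $\mathcal{AF}_4$. Their algorithms AFR-3 and AFR-4 add one random edge for each edge whose curvature is below a threshold. In an appendix, they repeat the rewiring until no offending edge remains. Since these curvatures are not normalized by degree, very negative values occur only at hubs. For instance, they report minimal $\mathcal{AF}_3$ values of $-106$, $-96$ and $-127$ on the Texas, Cornell and Wisconsin graphs. Each of these graphs thus has a vertex of degree at least $50$, although its average degree is below $4$.

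Adding edges around a hub raises the degrees of its neighbors, which lowers the curvature of other edges. It is not clear that this feedback dies out. We therefore ask: *how large a hub can curvature-based rewiring repair locally, and what happens when the hub is larger?* Table 1 summarizes the answer.

| | $1<D/K<3$ | $3<D/K<4$ | $D/K>4+O(h^{-1/2})$ |
|---|---|---|---|
| Fewest edges that give $\mathcal{AF}_3\ge -K$ | $(1+o(1))D(D-K)/4$ | $\Theta(dK^2)$ | $\Theta(n^2)$ |
| **Edges added by AFR-3** | $(1+o(1))D(D-K)/4$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Edges added by AFR-4 (target $\mathcal{AF}_4\ge -K$) | $\Theta(K^{3/2})$ | $\Theta(K^{3/2})$ | $\Theta(K^{3/2})$ |

*Table 1: Rewiring a hub of degree $D=\Theta(K)$ with scattered neighbors in a $d$-regular $h$-expander on $n$ vertices.*

**Related Work.** The closest structural results concern Ollivier's curvature. Salez (2022) proved that large bounded-degree expanders cannot be non-negatively curved, and Münch and Salez (2023) made this quantitative. Deac et al. (2022) discuss the consequences for message passing, and Caich and Abbahaddou (2026) give an analogue for entropic curvature. These results concern curvature near zero in sparse graphs. Here the threshold is very negative, the input violates it only at one vertex, and the output may have arbitrary degrees. Tori et al. (2024) examine empirically which edges rewiring selects. Manir and Oates (2026) prove termination of a rewiring scheme under a decreasing objective. In our setting termination is automatic, and the question is where the process ends.

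Other processes that close triangles include gossip-based discovery (Haeupler et al., 2012), graph bootstrap percolation (Balogh et al., 2012), the random triadic process started from a star (Korándi et al., 2016), and the triadic closures of Talukdar (2026). None of these is driven by a curvature threshold. Our proofs use the differential equation method (Wormald, 1995) and the codegree criterion for quasirandomness (Chung et al., 1989). Counting vertices with many neighbors in a fixed neighborhood is familiar from the study of triangle-dense graphs (Gupta et al., 2016). We know of no earlier threshold result for AFR-3.

**Contributions.**

- We prove that iterated AFR-3 passes from an optimal local repair to a dense graph at $D=3K$ (Theorem 4.1).
- We show that the corresponding threshold for the best possible repair is $4K$, up to an error that vanishes with growing expansion (Theorems 3.1 and 3.3).
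- We identify the cause of the gap: for $D>3K$, the random edges that AFR-3 places among the neighbors of the hub are contained in no sparse repair (Proposition 4.2).
- We show that AFR-4 tolerates quadratically larger hubs (Proposition 4.3).

## 2 Background and Notation

### 2.1 Augmented Forman-Ricci Curvature

All graphs are finite and simple. Let $\triangle(u,v)$ and $\square(u,v)$ count the 3-cycles and 4-cycles through an edge $(u,v)$, with chords allowed. The augmentations of Forman's (2003) curvature are

$$\mathcal{AF}_3(u,v)=4-\deg(u)-\deg(v)+3\triangle(u,v),\qquad \mathcal{AF}_4(u,v)=\mathcal{AF}_3(u,v)+2\,\square(u,v).$$

Write $\mathcal N_u$ for the neighborhood of $u$ and $\tilde{\mathcal N}_u=\mathcal N_u\cup\{u\}$. Put $a_u=|\tilde{\mathcal N}_u|$ and $c(u,v)=|\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_v|$. On an edge, $c(u,v)=\triangle(u,v)+2$, so

$$\mathcal{AF}_3(u,v)=3c(u,v)-a_u-a_v=|\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_v|-|\tilde{\mathcal N}_u\,\Delta\,\tilde{\mathcal N}_v|. \tag{1}$$

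Since $a_v\ge c(u,v)$, an edge with $\mathcal{AF}_3(u,v)\ge -K$ satisfies

$$a_v\ \ge\ c(u,v)\ \ge\ (a_u-K)/2. \tag{2}$$

### 2.2 Iterated AFR-$k$

Fix $K>0$ and $k\in\{3,4\}$. An edge is *flagged* if $\mathcal{AF}_k<-K$. One *round* of AFR-$k$ treats every flagged edge $(u,v)$, labelled so that $\deg(u)\ge\deg(v)$, with ties broken arbitrarily. It chooses $w\in\mathcal N_u\setminus\tilde{\mathcal N}_v$ uniformly at random and adds the edge $(v,w)$. Such a $w$ exists, since otherwise $\tilde{\mathcal N}_u=\tilde{\mathcal N}_v$ and the curvature is positive. The choices are independent and refer to the graph at the start of the round.

This is the edge-addition step of Algorithm 1 of Fesser and Weber (2023), with lower threshold $\Delta_L=-K$. We repeat it until no edge is flagged, and we do not remove edges.

A *repair* of a graph is a supergraph on the same vertex set in which every edge has $\mathcal{AF}_3\ge -K$. Its *cost* is the number of added edges. The output of iterated AFR-3 is always a repair.

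### 2.3 Hubs and Expanders

Let $G=(V,E)$ have $n$ vertices and maximum degree $d$. The graph $G_L$ is obtained by joining a new vertex $z$, the *hub*, to a set $L\subset V$ of $D$ vertices. We call the edges at $z$ *hub edges*. Unless stated otherwise, we consider sequences with

$$K\to\infty,\qquad d=o(K),\qquad K=o(n),\qquad D/K\to\rho\in(1,\infty).$$

Initially, then, exactly the hub edges are flagged. "With high probability" (w.h.p.) means with probability tending to $1$.

The set $L$ is *scattered* if its vertices are at pairwise distance at least $4$ in $G$. A uniformly random $L$ is scattered w.h.p. when $D^2d^3=o(n)$.

For $S\subset V$, let $\Gamma(S)$ be the set of vertices with a $G$-neighbor in $S$. We call $G$ an *$h$-expander* if

$$|\Gamma(S)|\ge\min(h|S|,\,n/2)\qquad\text{for all }S\subset V.$$

**Throughout, $h\ge10^5$ is a fixed integer.**

We call $G$ a *spectral expander* if it is $d$-regular and all adjacency eigenvalues but the largest have absolute value at most $\gamma d$, where $\gamma=1/500$. Such a graph satisfies $|\Gamma(S)|\ge |S|/(\gamma^2+|S|/n)$ (Tanner, 1984), so it is a $10^5$-expander. It also has at most $d|S|^2/n+\gamma d|S|$ ordered adjacent pairs inside any set $S$ (Alon and Chung, 1988). For fixed $d$ and $\varepsilon>0$, the nontrivial eigenvalues of a random $d$-regular graph are w.h.p. at most $2\sqrt{d-1}+\varepsilon$ in absolute value (Friedman, 2008). Hence this graph is w.h.p. a spectral expander for every fixed $d\ge10^6$.

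## 3 Characterizing the Cost of a Repair

We begin with a constraint on every repair, however it is found. In an expander there is always a path of length three that leads away from a vertex of maximum degree, with little overlap between neighborhoods two steps apart. The three edges of this path cannot all have large curvature.

**Theorem 3.1.** *Let $H$ contain an $h$-expander $G$ on $n$ vertices and have at most one further vertex. Suppose $\mathcal{AF}_3\ge-K$ on all edges of $H$, where $K>0$, and let $A=\max_x a_x$ in $H$. Then*

$$A>\frac nh\qquad\text{or}\qquad A\le\frac{4K}{1-9/\sqrt h}\le 4.2K.$$

The proof is in Appendix A.1.1. Thus no intermediate maximum degree is possible. In the first alternative the graph is dense. To state this, put $\beta=1/10$ if $G$ is a spectral expander, and $\beta=1/(5h^2)$ otherwise.

**Proposition 3.2.** *Let $G$ be an $h$-expander. For large $n$, every repair of $G_L$ with $A>n/h$ has cost at least $\beta n^2$.*

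See Appendix A.1.2. The next result, proved in Appendix A.1.3, shows that the constant $4$ is optimal. It also shows that the cheapest repair changes its nature at $\rho=3$.

**Theorem 3.3.**

1. *Every repair of $G_L$ has cost at least $(1-o(1))D(D-K)/4$.*
2. *If $3<\rho<4$, $G$ is $d$-regular and $L$ is scattered, then the minimum cost of a repair is $\Theta(dK^2)$.*
3. *If $\rho>4/(1-9/\sqrt h)$ and $G$ is an $h$-expander, then for large $n$ every repair has cost at least $\beta n^2$.*

For bounded $d$, the cost in part 2 does not depend on the size of the graph. The repair behind it splits $L$ into two cliques with no edges between them.

## 4 $\mathcal{AF}_3$- and $\mathcal{AF}_4$-based Rewiring of a Hub

### 4.1 The Threshold for AFR-3

**Theorem 4.1.** *Run iterated AFR-3 on $G_L$.*

1. *If $\rho<3$, then w.h.p. it stops after $O(D)$ rounds. It adds $(1+o(1))D(D-K)/4$ edges, all inside $L$.*
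2. *Let $G$ be an $h$-expander. If $L$ is scattered and $\rho>3$, or if $L$ is arbitrary and $\rho>3+30/h$, then w.h.p. it adds at least $\beta n^2$ edges.*

For the proof, see Appendix A.1.4. By Theorem 3.3, the algorithm is asymptotically optimal for $\rho<3$. For $3<\rho<4$ on a bounded-degree spectral expander with scattered $L$, it adds at least $n^2/10$ edges where $O(K^2)$ would suffice.

The constant $3$ arises as follows. At first the algorithm builds a random-like graph on $L$. When this graph has density $p$, the hub edges have curvature about $-(1-2p)D$. The edges inside $L$ have curvature about $-\varphi(p)D$, where

$$\varphi(p)=2p-3p^2,$$

and the edges leaving $L$ have curvature at least about $-pD$. All three quantities equal $-D/3$ at $p=1/3$, where $\varphi$ is maximal. If $K>D/3$, the hub edges are repaired before any other edge is flagged.

If $K<D/3$, other edges are flagged first, and the later evolution is hard to follow. We avoid following it by showing that the outcome has already been decided. Call a graph on $L$ *$p$-quasirandom* if all degrees are $(p+o(1))D$ and every two vertices have $(p^2+o(1))D$ common neighbors, with uniform error terms. Put $\chi=0$ if $L$ is scattered and $\chi=1$ otherwise.

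**Proposition 4.2.** *Let $G$ be an $h$-expander and $\rho>3$. Fix $p\in(0,1/3)$ with*

$$\frac4\rho-1+\frac{9\chi}{h}<\varphi(p)<\frac1\rho,$$

*and let $R$ be a $p$-quasirandom graph on $L$. For large $n$, every repair of $G_L$ that contains $R$ has cost at least $\beta n^2$.*

The proof is in Appendix A.1.5. It combines the curvature constraints on the hub edges, on the edges of $R$, and on edges of $G$ at $L$. The statement is deterministic. Once $R$ is present, switching to a better edge-addition rule cannot prevent the avalanche.

### 4.2 Consequences for the Threshold Heuristic

Fesser and Weber fit two Gaussians with means $\mu_1>\mu_2$ to the curvature distribution and set $\Delta_L=(\sigma_2\mu_1+\sigma_1\mu_2)/(\sigma_1+\sigma_2)$. Suppose that the fit separates the hub edges from the rest, so that $\mu_1=o(D)$ and $\mu_2=-(1+o(1))D$. Suppose also that $\sigma_2/\sigma_1\to\tau\in(0,\infty)$. Then $\rho=1+\tau$. In the scattered case of Theorem 4.1, iterating with this threshold stays local if $\tau<2$ and produces an avalanche if $\tau>2$.

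### 4.3 AFR-4

Each new edge inside $L$ creates many quadrangles through the hub, so AFR-4 finishes much earlier. In the following statement we drop the assumption that $D/K$ converges.

**Proposition 4.3.** *Let $L$ be scattered, and let $(1+\varepsilon)K\le D\le(2-\varepsilon)K^2$ for a fixed $\varepsilon>0$. Then w.h.p. iterated AFR-4 on $G_L$ stops after adding $(1+o(1))D\sqrt{(D-K)/8}$ edges, all inside $L$.*

The proof is in Appendix A.1.6.

## 5 Discussion

A single hub can decide whether iterated curvature-based rewiring is a local operation. On the expanders considered here, AFR-3 improves the worst curvature at a hub by any factor below three at optimal cost. Asking for more makes the graph dense. Structured edge additions reach a factor of four, and this is the limit as the expansion grows. The two augmentations also behave very differently under iteration: the cheaper curvature $\mathcal{AF}_3$ can lead to a far more expensive graph.

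Several questions remain. We do not know the threshold for expanders of small degree, or whether AFR-4 has an avalanche at $D=2K^2$. It would also be useful to treat graphs with many interacting hubs, such as those with power-law degrees.

## 6 Limitations

Our results concern edge addition with a fixed threshold, repeated until no edge is flagged. They do not cover edge removal or refitting the threshold between rounds. The single round used in most experiments of Fesser and Weber at most doubles the number of edges, so it causes no avalanche. Our statements are asymptotic, and the required expansion $h\ge10^5$, which we have not optimized, is far beyond that of benchmark graphs. We report no experiments and make no claims about predictive accuracy.

## A Appendix

### A.1 Proofs of the main results

When a graph $H$ is given, the quantities $\tilde{\mathcal N}_x$, $a_x$ and $c(x,y)$ refer to $H$. The operator $\Gamma$ always refers to $G$.

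#### A.1.1 Theorem 3.1

*Proof.* We may assume $4K<A\le n/h$. Put $\eta=\sqrt{2/h}<1/32$. Expansion of single vertices gives $A\ge h$, so $\eta A\ge1$. Let $z$ denote the vertex outside $G$, if there is one. We use two observations.

First, inclusion-exclusion inside $\tilde{\mathcal N}_y$ gives, for any three vertices,

$$a_y\ge c(x,y)+c(y,x')-c(x,x'). \tag{3}$$

Second, any nonempty set $T$ satisfies $\sum_w|\tilde{\mathcal N}_w\cap T|\le A|T|$. Hence

$$\text{fewer than }|T|/\eta\text{ vertices }w\text{ have }|\tilde{\mathcal N}_w\cap T|>\eta A. \tag{4}$$

Choose $v$ with $a_v=A$, and let $T=\{x:c(v,x)>\eta A\}$. Applying (4) to $\tilde{\mathcal N}_v$ gives $|T|<A/\eta$. By (2), $\tilde{\mathcal N}_v\subset T$.

The set $S=\mathcal N_v\setminus\{z\}$ has at least $A/2$ elements, so $|\Gamma(S)|\ge hA/2=A/\eta^2>|T|/\eta$. By (4), there is an edge $(u,w)$ of $G$ with $u\in S$ and $|\tilde{\mathcal N}_w\cap T|\le\eta A$. In particular $c(v,w)\le\eta A$. Now (2) and (3) give

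$$2c(u,w)\ge a_u-K\ge c(v,u)+c(u,w)-\eta A-K.$$

Since $c(v,u)\ge(A-K)/2$, it follows that

$$c(u,w)\ge (A-3K)/2-\eta A>A/8-\eta A.$$

Therefore $S'=(\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_w)\setminus(T\cup\{z\})$ has at least $A/8-2\eta A-1\ge\eta A$ elements, and $|\Gamma(S')|\ge A/\eta$. Applying (4) to $\tilde{\mathcal N}_u$ yields an edge $(y,y')$ of $G$ with $y\in S'$ and $c(u,y')\le\eta A$. As $u\in T$ and $y\notin T$, the vertex $y$ is adjacent to $u$, and $c(v,y)\le\eta A$.

Using (1), and then (3) at $u$ and at $y$, we obtain

$$
\begin{aligned}
-4K&\le \mathcal{AF}_3(v,u)+2\mathcal{AF}_3(u,y)+\mathcal{AF}_3(y,y')\\
&=3c(v,u)+6c(u,y)+3c(y,y')-A-3a_u-3a_y-a_{y'}\\
&\le -A+6\eta A.
\end{aligned}
$$

The claim follows because $6\eta\le9/\sqrt h<0.03$. $\square$

#### A.1.2 Proposition 3.2

*Proof.* By (2), each of the $A-1$ neighbors of a vertex of maximum degree has degree at least $(A-K)/2-1$. Since $K=o(n)$, the repair $H$ has at least $(1/4-o(1))A^2$ edges. The graph $G_L$ has $o(n^2)$ edges, which gives the bound $n^2/(5h^2)$.

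Now let $G$ be a spectral expander. Put $b_x=|\tilde{\mathcal N}_x\cap V|$ and $Z=\sum_x b_x=\sum_{u\in V}a_u$. We have just shown that $Z=\Omega(n^2)$. We sum (1) over the $dn$ ordered edges of $G$. A vertex $x$ contributes to $c(u,v)$ exactly when $u,v\in\tilde{\mathcal N}_x$, so

$$-Kdn\le3\sum_x\Big(\frac{d\,b_x^2}{n}+\gamma d\,b_x\Big)-2dZ\le dZ\Big(\frac{3A}{n}+3\gamma-2\Big).$$

Hence $A\ge(2/3-\gamma-o(1))n$. Finally, $(2/3-\gamma)^2/4>1/10$. $\square$

#### A.1.3 Theorem 3.3

*Proof.* **Part 1.** In a repair, (2) gives $a_u\ge(D-K)/2$ for every $u\in L$, whereas $a_u\le d+2$ in $G_L$. Summing over $L$ and dividing by two proves the bound.

**Part 2.** Applying (2) once more, each of the $dD$ vertices $w\in\Gamma(L)$ has $a_w\ge(D-3K)/4$ in a repair. The cost is therefore $\Omega(dK^2)$.

For the upper bound, split $L$ into two halves whose sizes differ by at most one, and make each half a clique. Split each half into $2(d+1)$ groups whose sizes differ by at most one. For each group $S$, make $Q_S=S\cup\Gamma(S)$ a clique. Since $L$ is scattered, the sets $Q_S$ are disjoint and have size $D/4+O(d)$, and no edge of $G$ joins two of them. We have added $O(dD^2)$ edges.

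Up to errors $O(d)$, we now have $a_z=D$, $a_u\le3D/4$ for $u\in L$, and $a_w=D/4$ for $w\in\Gamma(L)$. All other vertices keep their degree. With the same errors, (1) gives the following bounds.

| Edge | Lower bound on $c$ | Lower bound on $\mathcal{AF}_3$ |
|---|---|---|
| Hub edge | $D/2$ | $-D/4$ |
| Inside a half of $L$ | $D/2$ | $0$ |
| Between $S$ and $\Gamma(S)$ | $D/4$ | $-D/4$ |
| Inside $\Gamma(S)$ | $D/4$ | $D/4$ |
| Any other edge | $0$ | $-D/4$ |

As $\rho<4$ and $d=o(K)$, this graph is a repair for large $K$.

**Part 3.** Every repair has $A>D$. Theorem 3.1 forces $A>n/h$, and Proposition 3.2 applies. $\square$

#### A.1.4 Theorem 4.1

*Proof.* Consider the *free process*, in which every $u\in L$, in every round, joins a uniformly random vertex of $L\setminus\tilde{\mathcal N}_u$. AFR-3 coincides with this process as long as the flagged edges are exactly the hub edges.

By Lemma 1 in Appendix A.2, the following holds w.h.p. for all $t\le D/4$, with $p=2t/D$. After $t$ rounds of the free process, the graph on $L$ is $p$-quasirandom. Since $d=o(D)$, we then have

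$$
\begin{aligned}
\mathcal{AF}_3(z,u)&=-(1-2p)D+o(D)&&\text{for }u\in L,\\
3c(u,u')-a_u-a_{u'}&=-\varphi(p)D+o(D)&&\text{for distinct }u,u'\in L,\\
\mathcal{AF}_3(e)&\ge-pD-o(D)&&\text{for edges }e\text{ with an end in }V\setminus L.
\end{aligned}\tag{5}
$$

On $[0,1/3]$, the function $\varphi$ increases from $0$ to $1/3$, and $p\le\varphi(p)$.

**Part 1.** Let $p_*=(1-1/\rho)/2$, so that $p_*<1/3<1/\rho$. Fix $\delta>0$ with $\delta<\min(p_*,1/50)$ and $14\delta<1/\rho-1/3$. By (5), the flagged edges are exactly the hub edges up to round $t_1=\lfloor(p_*-\delta)D/2\rfloor$. At that time every hub edge has curvature at least $-K-2\delta D-o(D)$.

Continue with the process in which only flagged hub edges act. A new edge inside $L$ raises the curvature of the two corresponding hub edges by $2$ and leaves the other hub edges unchanged. Hence no hub edge is flagged after $\lceil2\delta D\rceil$ further rounds.

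While all degrees inside $L$ are at most $D/2-1$, each random choice hits a given vertex with probability at most $2/D$. The number of hits on a vertex during these rounds, up to the first violation of this degree bound, is dominated by a binomial variable with mean $(4\delta+o(1))D$. By Chernoff's inequality and a union bound, w.h.p. every vertex gains at most $7\delta D$ neighbors, counting its own choices. In particular, the degree bound is never violated.

The quantities $c(\cdot,\cdot)$ do not decrease. By (5), all old and new non-hub edges therefore keep curvature at least $-D/3-14\delta D-o(D)>-K$. So this continuation is AFR-3 itself, and it stops. It has added $(p_*+O(\delta))D^2/2$ edges, all inside $L$. As $\delta$ can be arbitrarily small, part 1 follows.

**Part 2.** The hypotheses give $3/\rho<1-9\chi/h$. We can therefore fix $p$ as in Proposition 4.2. For all $p'\in[0,p]$,

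$$1-2p'>\frac13>\frac1\rho\qquad\text{and}\qquad p'\le\varphi(p')\le\varphi(p)<\frac1\rho.$$

By (5), w.h.p. AFR-3 coincides with the free process for $\lfloor pD/2\rfloor$ rounds. Its output is then a repair that contains a $p$-quasirandom graph on $L$, and Proposition 4.2 applies. $\square$

#### A.1.5 Proposition 4.2

*Proof.* Suppose that, for arbitrarily large $n$, some repair $H\supset R$ has cost below $\beta n^2$. By Theorem 3.1 and Proposition 3.2, $A\le4.2K$. We may assume $D>3K$, so $A\le1.4D$.

For every vertex $x$ of $H$, define $r_x=|\tilde{\mathcal N}_x\cap L|/D$. Double counting gives

$$\sum_x r_x=\frac1D\sum_{u\in L}a_u\le A.$$

We also put

$$f(r)=4r-3r^2=1+(3r-1)(1-r),$$

$$B=\{x:r_x>0.9\},\qquad M=\{x\notin L:1/30\le r_x\le0.9\}.$$

**Step 1: the edges of $R$.** Let $\mathbf R$ be the adjacency matrix of $R$ and $\mathbf J$ the all-ones matrix. By quasirandomness, $(\mathbf R-p\mathbf J)^2$ has off-diagonal entries $o(D)$ and diagonal entries $O(D)$. Hence $\|\mathbf R-p\mathbf J\|=o(D)$. Every $S\subset L$ thus contains at most $p|S|^2+o(D)|S|$ ordered edges of $R$.

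Sum (1) over the ordered edges of $R$, apply this bound to the sets $\tilde{\mathcal N}_x\cap L$, and divide by $pD^2$. All degrees in $R$ are $(p+o(1))D$, so we obtain

$$\sum_x(2r_x-3r_x^2)\le K+o(D). \tag{6}$$

**Step 2: the edges of $G$ at $L$.** Since $hD\le n/2$, every $S\subset L$ has $|\Gamma(S)|\ge h|S|$. By Hall's theorem, there are pairwise disjoint sets $C_u\subset\Gamma(\{u\})$ of size $h$, one for each $u\in L$. Define

$$q_x=\frac1{hD}\,\big|\{(u,w):u\in L,\ w\in C_u,\ u,w\in\tilde{\mathcal N}_x\}\big|.$$

Then $\sum_x q_x$ is the average of $c(u,w)$ over the $hD$ edges $(u,w)$ with $w\in C_u$. By (2), $\sum_x(r_x-2q_x)\le K$. Adding twice this inequality to (6) gives

$$\sum_x\big(f(r_x)-4q_x\big)\le3K+o(D). \tag{7}$$

We have $q_x\le r_x$. Since the sets $C_u$ are disjoint, we also have $q_x\le A/(hD)\le2/h$. If $L$ is scattered, the sets $C_u$ avoid $L$, and so

$$\sum_{x\in L}q_x\le\frac1{hD}\sum_{x\in L}|\tilde{\mathcal N}_x\setminus L|=\frac1h\sum_{x\notin L}r_x.$$

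In both cases, therefore,

$$4\sum_{x\in L}q_x\le\frac4h\sum_{x\notin L}r_x+\frac{8\chi D}{h}. \tag{8}$$

**Step 3: the hub edges.** Let $X=\tilde{\mathcal N}_z\setminus L$. For $u\in L$, let

$$y_u=|\tilde{\mathcal N}_u\cap X|-\big|(\tilde{\mathcal N}_u\setminus L)\,\Delta\,X\big|$$

be the contribution to $\mathcal{AF}_3(z,u)$ in (1) from vertices outside $L$. The contribution from $L$ is $(2r_u-1)D$. Hence

$$2r_uD\ge D-K-y_u. \tag{9}$$

Since $H\supset R$, we have $r_u\ge p-o(1)$. Thus $\varphi(r_u)\ge\varphi(p)-o(1)$ whenever $r_u\le1/3$. Write $y_u^\pm$ for the positive and negative parts of $y_u$. We claim that there is a positive $\theta=K-\varphi(p)D+o(D)$ such that, for all $u\in L$,

$$Df(r_u)\ge D-\theta-y_u^++0.15\,y_u^--0.2D\,\mathbf 1_{u\in B}. \tag{10}$$

There are four cases.

- If $y_u\ge0$ and $r_u\le1/3$, write $Df(r_u)=D\varphi(r_u)+2r_uD$ and use (9).
- If $y_u\ge0$ and $r_u>1/3$, then $f(r_u)\ge1$.
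- If $y_u<0$ and $u\notin B$, then (9) and $K<D/3$ give $3r_u-1\ge1.5\,y_u^-/D$. Hence $f(r_u)\ge1+0.15\,y_u^-/D$.
- If $y_u<0$ and $u\in B$, then $f(r_u)\ge1$, and (9) gives $y_u^-\le D+K\le4D/3$.

We now average (10) over $u\in L$. Note that $-y_u^++0.15y_u^-=-0.85y_u^+-0.15y_u$ and $y_u^+\le|\tilde{\mathcal N}_u\cap X|$. Moreover,

$$\frac1D\sum_{u\in L}|\tilde{\mathcal N}_u\cap X|=\sum_{x\in X}r_x,\qquad \frac1D\sum_{u\in L}y_u=\sum_{x\in X}(2r_x-1)-\sum_{x\notin L\cup X}r_x.$$

It follows that

$$\sum_{u\in L}f(r_u)\ge D-\theta-0.2|B\cap L|-\sum_{x\in X}(1.15r_x-0.15)+0.15\sum_{x\notin L\cup X}r_x. \tag{11}$$

**Step 4: the vertices outside $L$.** Combining (7), (8) and (11) yields

$$D-\theta-0.2|B\cap L|-\frac{8\chi D}{h}+\sum_{x\notin L}g_x\le3K+o(D), \tag{12}$$

where

$$g_x=-4q_x-\frac{4r_x}h+\begin{cases}(1-r_x)(3r_x+0.15),&x\in X,\\[2pt] 4.15r_x-3r_x^2,&x\notin X.\end{cases}$$

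We always have $4q_x+4r_x/h\le12/h<0.001$. Both polynomials are concave, so their minima on an interval are attained at its ends. This gives the following bounds.

- If $x\in X$, then $g_x\ge0.1$ for $r_x\le0.9$, and $g_x\ge-0.001$ otherwise.
- If $x\notin X$ and $r_x\ge1/30$, then $g_x\ge0.1$.
- If $x\notin X$ and $r_x<1/30$, then $q_x\le r_x$ gives $g_x\ge r_x(0.15-3r_x-4/h)\ge0$.

Thus (12) implies

$$D-\theta+0.1|M|-0.2|B|-\frac{8\chi D}h\le3K+o(D). \tag{13}$$

**Step 5: the set $B$ is small.** Let $x\in B'=B\setminus\{z\}$, and let $w$ be a $G$-neighbor of $x$. The vertices of $L$ contribute at most $(2r_w-r_x)D$ to $\mathcal{AF}_3(x,w)$ in (1). The other vertices contribute at most $A-r_xD$. Therefore

$$2r_wD\ge2r_xD-A-K\ge1.8D-5.2K>D/15.$$

This shows that $\Gamma(B')\subset M\cup B'\cup L$.

If $L$ is scattered, every vertex has at most one $G$-neighbor in $L$. In both cases, then, $|\Gamma(B')\cap L|\le|B'|+\chi D$. Also $|B'|\le A/0.9=o(n)$, so $|\Gamma(B')|\ge h|B'|$. Hence $(h-2)|B'|\le|M|+\chi D$, and

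$$0.2|B|\le0.2+0.1|M|+\chi D/h.$$

Substituting this into (13) gives $D\le4K-\varphi(p)D+9\chi D/h+o(D)$. In the limit, $\varphi(p)\le4/\rho-1+9\chi/h$, contrary to the choice of $p$. $\square$

#### A.1.6 Proposition 4.3

*Proof.* We first consider the process in which only flagged hub edges act. Let $x_u$ be the degree of $u$ inside $L$. Initially $x_u=0$. Since $L$ is scattered, every quadrangle through a hub edge lies in $L\cup\{z\}$. Therefore

$$\mathcal{AF}_4(z,u)=3-D-\deg_G(u)+2\sum_{u'\in\mathcal N_u\cap L}x_{u'}. \tag{14}$$

An edge $(u,u')$ inside $L$ lies in $x_u+x_{u'}-2$ quadrangles through $z$, so its curvature is at least $-2d$. Every other non-hub edge has curvature at least $-\max_ux_u-2d$. Consequently this process is AFR-4 as long as $\max_u x_u\le K-2d$.

Put $y=\sqrt{(D-K)/2}$. Then $y=\Theta(\sqrt D)$, $d=o(y^2)$ and $y\le\sqrt{1-\varepsilon/2}\,K$. Fix a small $\delta>0$.

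Suppose all $x_u\le2y$ and all hub edges are flagged. In one round, $u$ gains its own choice and every other vertex that chooses $u$. Given its own choice, the number of the latter is a sum of $D-O(y)$ independent indicators, each with mean $(1+O(y/D))/D$. If only some hub edges are flagged, the corresponding upper bound still holds.

We apply Chernoff's inequality up to the first round in which one of these suppositions fails, and take a union bound. W.h.p., $|x_u-2t|\le\delta y/2$ for all $u$ and all rounds $t\le t_1=\lfloor(1-\delta)y/2\rfloor$ up to that time. This bound gives $x_u\le(1-\delta/2)y$, so by (14) all hub edges remain flagged. Thus neither supposition fails before round $t_1$.

After round $t_1$ we have $x_u\ge(1-2\delta)y$ for all $u$. By (14), the edge $(z,u)$ is no longer flagged once $x_u\ge(1+3\delta)y$. The process therefore stops within $5\delta y+1$ further rounds. By Chernoff's inequality, w.h.p. each vertex gains at most $11\delta y$ neighbors during these rounds.

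For small $\delta$, we thus have $x_u\le(1+11\delta)y<K-2d$ throughout. So the process is AFR-4, and it adds $(1+O(\delta))Dy/2$ edges. As $\delta$ can be arbitrarily small, the claim follows. $\square$

### A.2 Auxiliary result

#### A.2.1 Lemma 1

**Lemma 1.** *Start the free process from a graph on $L$ with maximum degree at most $d=o(D)$. W.h.p., for all $t\le D/4$ and with $p=2t/D$, after $t$ rounds all degrees in $L$ are $pD+O(d+D^{2/3})$, and every two vertices have $p^2D+O(d+D^{2/3})$ common neighbors in $L$.*

*Proof.* Let $Y_u=|L\setminus\tilde{\mathcal N}_u|$ and $Y_{uv}=|L\setminus(\tilde{\mathcal N}_u\cup\tilde{\mathcal N}_v)|$ for $u\ne v$. Put $s=1-2t/D\in[1/2,1]$. Let $E_t$ be the largest of the deviations $|Y_u-sD|$ and $|Y_{uv}-s^2D|$ after round $t$. Then $E_0\le2d+2$. We stop the process when $E_t$ first exceeds $D/100$. Before that time, all $Y_u\ge D/3$.

A non-adjacent pair $u,w$ becomes adjacent in the next round with probability

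$$\frac1{Y_u}+\frac1{Y_w}-\frac1{Y_uY_w}=\frac{2}{sD}+O\Big(\frac{E_t+1}{D^2}\Big).$$

Likewise, a vertex counted by $Y_{uv}$ becomes adjacent to $u$ or $v$ with probability $4/(sD)+O((E_t+1)/D^2)$. The expected changes of $Y_u$ and $Y_{uv}$ are therefore $-2$ and $-4s$, up to errors $O((E_t+1)/D)$. Within the same errors, these are the changes of $sD$ and $s^2D$.

The decrease of each variable in one round is stochastically dominated by $2+\mathrm{Bin}(D,6/D)$. The increments $\xi$ of its martingale part thus satisfy $\mathbb E[e^{\lambda\xi}\mid\text{past}]\le e^{C\lambda^2}$ for $|\lambda|\le1$, with an absolute constant $C$. We apply the maximal inequality with $|\lambda|$ of order $D^{-1/3}$. Each martingale stays within $D^{2/3}$ of zero, except with probability $\exp(-\Omega(D^{1/3}))$.

A union bound over the $O(D^2)$ variables shows that w.h.p., up to and including the stopping time,

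$$E_t\le E_0+D^{2/3}+\frac{C'}{D}\sum_{j<t}(E_j+1).$$

By Gronwall's inequality, $E_t=O(d+D^{2/3})=o(D)$. So the process is not stopped before round $D/4$. Finally, the degree of $u$ is $D-1-Y_u$, and the number of common neighbors of $u$ and $v$ is $D-Y_u-Y_v+Y_{uv}+O(1)$. $\square$
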